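\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\allowdisplaybreaks

\title{Tail Dependence of Max-Stable Time Series under Long Memory:\\
Exact Minimax Risk and the Role of the Smallest Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
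We determine how accurately a pairwise tail dependence coefficient can be estimated from $n$ observations of a stationary max-stable time series with known Fr\'echet margins whose coefficients satisfy $\chi_t\le Ct^{-\delta}$, $0<\delta<1$. For truncated quadratic loss, the asymptotic minimax risk is $CV_\delta/\{2(1-\delta)n^\delta\log n\}$, where $1/V_\delta$ is the Riesz capacity of the unit interval. The optimal estimator uses a threshold that tends to zero, and the logarithmic gain is lost if the data are censored from below at any fixed quantile. We also obtain the exact constant at every censoring level $u_n$ for which $n^\delta\PP(X_0>u_n)$ grows at least polynomially. Up to an arbitrarily small relative error, the lower bound already holds in a fixed one-parameter model with a known long memory component.
\end{abstract}

\section{Introduction}

The tendency of extreme values of a stationary time series $X=(X_t)_{t\in\ZZ}$ to occur together is measured by the tail dependence coefficients
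\[
\chi_T=\lim_{u\to\infty}\PP(X_t>u\text{ for all }t\in T\mid X_0>u),
\]
where $T=\{0,t_1,\dots,t_N\}$, $N\ge1$ and $0<t_1<\dots<t_N$. We write $\chi_h$ if $T=\{0,h\}$. Throughout, $X$ is max-stable with known margins $\PP(X_0\le x)=\exp(-x^{-\alpha})$. Then these limits exist and $\chi_h=2-\theta_h$, where $\theta_h$ is the pairwise extremal coefficient. By \cite{MORS}, such a series is long range dependent (LRD) in the sense of \cite{KS} exactly when $\sum_t\chi_t=\infty$.

Oesting and Rapp \cite{OR} estimate $\chi_T$ by a ratio of counts of exceedances over a threshold $u_n\to\infty$, a special case of the empirical extremogram \cite{DM}. With $p(u)=\PP(X_0>u)$, they obtain asymptotic normality at rate $\sqrt{np(u_n)}$ if $\sum_t\chi_t<\infty$. If $\chi_t=Ct^{-\delta}$ with $0<\delta<1$, they show that the variance of the denominator calls for the slower rate $\sqrt{n^\delta p(u_n)}$, and they conjecture this rate for the ratio. This raises the question of how much of the slowdown is due to the estimator, how much to the high threshold, and how much to long memory itself.

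We answer this question in the minimax sense. Fix $C>0$, $\delta\in(0,1)$ and $t_0\in\NN$, and let $\MM$ be the class of all series as above with
\[
\chi_t\le Ct^{-\delta}\qquad\text{for all }t\ge t_0 .
\]
The statistician observes the censored sample
\begin{equation}\label{eq:data}
\max\{X_1,u_n\},\ \dots,\ \max\{X_n,u_n\}
\end{equation}
for a given $u_n\ge0$. The choice $u_n=0$ gives the full sample, while $u_n\to\infty$ gives the data on which the ratio estimator is based. We put $\lambda_n=u_n^{-\alpha}\in(0,\infty]$ and always assume that, for some $\rho\in(0,\delta/2)$,
\begin{equation}\label{eq:U}
n^\delta\lambda_n\ge n^{2\rho}\qquad\text{for all large }n .
\end{equation}
This says that $n^\delta p(u_n)$ grows at least polynomially. For $\theta>0$ define
\begin{equation}\label{eq:vn}
\Lambda_n(\theta)=\min\Big\{\lambda_n,\frac{(1-\delta)\log n}{\theta}\Big\},\qquad
v_n(\theta)=\frac{CV_\delta}{4n^\delta\Lambda_n(\theta)},\qquad
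V_\delta=\frac{\Gamma(\frac{1-\delta}2)\Gamma(1+\delta)}{\Gamma(\frac{1+\delta}2)} .
\end{equation}

Our main result, Theorem~\ref{thm:main}, states that under \eqref{eq:U} and for truncated quadratic loss the asymptotic minimax risk for $\chi_h$ over $\MM$ equals $v_n(2)$. For the full sample this is
\begin{equation}\label{eq:full}
\frac{CV_\delta}{2(1-\delta)}\cdot\frac1{n^\delta\log n}.
\end{equation}
Thus the rate $\sqrt{n^\delta p(u_n)}$ can be improved to $\sqrt{n^\delta\log n}$, and no further. The improvement requires looking at the \emph{smallest} observations, although $\chi_h$ describes the upper tail. For general $T$ we determine the risk up to a factor $|T|/2$, and exactly if $u_n$ is bounded away from zero.

Our estimator builds on that of Dombry and Eyi-Minko \cite{DE}, who take the logarithm of an empirical non-exceedance probability at a fixed threshold. They prove asymptotic normality if $\chi_t=O(t^{-b})$ with $b>2$, and note that a unique positive threshold is optimal in that case. We combine it with the limiting weights of Adenstedt's best linear estimator of a long memory mean \cite{Ad}. Minimax bounds for extremal dependence are known for independent data in a domain of attraction \cite{DH,ZB}. Tail dependence estimators for LRD linear series are studied in \cite{SOS}. We are not aware of a published lower bound for arbitrary estimators in the LRD max-stable model, or of an estimator that is faster than $n^{\delta/2}$ uniformly over $\MM$.

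Most of the work goes into the lower bound. A max-stable series can be viewed as a superposition of storms \cite{Sm}, and ties in the data may reveal individual storms, which a nonlinear estimator could exploit. We construct a series in which the storms are blurred just enough to prevent this. Locally, its path is asymptotically no more informative about $\chi_T$ than a single Gaussian observation.

Section~\ref{sec:ms} fixes notation. Section~\ref{sec:var} studies variances at thresholds that may tend to zero and gives the upper bound. Section~\ref{sec:minimax} contains the construction and the main result. Section~\ref{sec:phase} describes the resulting phase transition in the threshold. The comparison with a Gaussian observation is proved in Appendix~\ref{app}.

\section{Max-Stable Time Series}\label{sec:ms}

It is convenient to work with the standard exponential variables $Y_t=X_t^{-\alpha}$. Observing \eqref{eq:data} is the same as observing $Y_1\wedge\lambda_n,\dots,Y_n\wedge\lambda_n$. By the spectral representation \cite{dH}, we may assume that
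\[
Y_t=\inf\{\gamma/f_t:(\gamma,f)\in\Pi\},
\]
where $\Pi$ is a Poisson process on $(0,\infty)\times[0,\infty)^\ZZ$ with intensity $\mu=\mathrm d\gamma\otimes\PP(W\in\mathrm df)$, and $W$ is a nonnegative process with $\EE W_t=1$. For finite $S\subset\ZZ$ let
\[
A_S(\lambda)=\Big\{(\gamma,f):\gamma<\lambda\max_{t\in S}f_t\Big\},\qquad \theta_S=\EE\max_{t\in S}W_t ,
\]
and write $A_t=A_{\{t\}}$. Then $\mu(A_S(\lambda))=\lambda\theta_S$, and $Y_t\ge\lambda$ for all $t\in S$ if and only if $\Pi(A_S(\lambda))=0$. Moreover,
\begin{equation}\label{eq:ie}
\chi_T=\EE\min_{t\in T}W_t=\sum_{\emptyset\ne S\subset T}(-1)^{|S|+1}\theta_S,\qquad
\mu(A_s(\lambda)\cap A_t(\lambda))=\lambda\chi_{|s-t|},
\end{equation}
with $\chi_0=1$.

Let $\omega$ be the beta distribution with both parameters equal to $(1+\delta)/2$. It is the Riesz equilibrium measure of $[0,1]$, that is,
\begin{equation}\label{eq:riesz}
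\int_0^1|x-x'|^{-\delta}\,\omega(\mathrm dx')=V_\delta,\qquad x\in[0,1];
\end{equation}
see \cite[Chapter II]{La}. By monotonicity, the integral is at most $V_\delta$ for $x\notin[0,1]$.

As is customary in asymptotic minimax theory, we truncate the loss and let the truncation level grow after $n$.

\begin{definition}\label{def:risk}
For $\MM'\subset\MM$ and a positive sequence $(v_n)$ let
\[
\mathcal R_n(M)=\inf_{\widehat\chi}\sup_{X\in\MM'}\EE\Big[M\wedge\frac{(\widehat\chi-\chi_T)^2}{v_n}\Big],
\]
where the infimum runs over all estimators based on \eqref{eq:data}. The \emph{asymptotic minimax risk} over $\MM'$ is at least $v_n$ if $\lim_{M\to\infty}\liminf_n\mathcal R_n(M)\ge1$. It is at most $v_n$ if $\lim_{M\to\infty}\limsup_n\mathcal R_n(M)\le1$. It equals $v_n$ if both hold.
\end{definition}

\section{Variance Behavior at Low Thresholds}\label{sec:var}

In this section, constants $c$ may change from line to line. They, and all $o$, $o_\PP$ and $O_\PP$ terms, are uniform over $X\in\MM$ and over the stated values of $\lambda$.

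Put $n'=n-t_N$ and $w_t=\omega\big(((t-1)/n',t/n']\big)$ for $1\le t\le n'$. For $\emptyset\neq S\subset T$ and $\lambda>0$ define
\[
\widehat Q_S(\lambda)=\sum_{t=1}^{n'}w_t\one\{Y_{t+s}\ge\lambda\text{ for all }s\in S\},\qquad
\widehat\theta_S(\lambda)=-\frac1\lambda\log\widehat Q_S(\lambda),
\]
with $\widehat\theta_S(\lambda)=0$ if $\widehat Q_S(\lambda)=0$. Our estimator is
\begin{equation}\label{eq:est}
\widehat\chi_T(\lambda)=\sum_{\emptyset\ne S\subset T}(-1)^{|S|+1}\widehat\theta_S(\lambda)-\frac12\big(\widehat\theta_{\{0\}}(\lambda)-1\big).
\end{equation}
The last term is a control variate. For $\lambda\le\lambda_n$, the estimator depends only on \eqref{eq:data}. With $\widetilde\Pi=\Pi-\mu$, its linear part is described by
\[
D_S(\lambda)=\sum_{t=1}^{n'}w_t\widetilde\Pi(A_{t+S}(\lambda)),\qquad
D(\lambda)=\sum_{\emptyset\ne S\subset T}(-1)^{|S|+1}D_S(\lambda)-\frac12D_{\{0\}}(\lambda).
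\]

\begin{prop}\label{prop:var}
Let $X\in\MM$ and $\emptyset\ne S\subset T$.
\begin{enumerate}[(a)]
\item For $0\le\lambda\le\lambda'$ we have $\EE(D_S(\lambda')-D_S(\lambda))^2\le c(\lambda'-\lambda)n^{-\delta}$.
\item For $\lambda>0$ we have $\EE D(\lambda)^2\le\frac14(CV_\delta+o(1))\lambda n^{-\delta}$.
\item If $0<\lambda\theta_T\le(1-\delta)\log n-\sqrt{\log n}$, then
$\widehat\theta_S(\lambda)-\theta_S=D_S(\lambda)/\lambda+o_\PP\big((\lambda n^\delta)^{-1/2}\big)$.
\end{enumerate}
\end{prop}

\begin{proof}
The density of $\omega$ is square integrable. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:w}
\sum_tw_tw_{t+j}\le\sum_tw_t^2\le c/n,\qquad j\in\ZZ .
\end{equation}
By stationarity and homogeneity, $\mu(A_{t+S}(\lambda)\cap A_{t+j+S}(\lambda))=\lambda\kappa_j$ for numbers $\kappa_j$ which, by \eqref{eq:ie}, satisfy
\begin{equation}\label{eq:kappa}
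\kappa_j\le\min\{\theta_T,\ c(1+|j|)^{-\delta}\}.
\end{equation}

(a) The intersection of the sets $A_{r+S}(\lambda')\setminus A_{r+S}(\lambda)$ for $r=t$ and $r=t+j$ is contained in the difference of the intersections at levels $\lambda'$ and $\lambda$. Its measure is therefore at most $(\lambda'-\lambda)\kappa_j$. Now sum, using \eqref{eq:w} and \eqref{eq:kappa}.

(b) By inclusion and exclusion, $D(\lambda)$ is the integral with respect to $\widetilde\Pi$ of
\[
\sum_tw_t\Big(\one_{\bigcap_{s\in T}A_{t+s}(\lambda)}-\tfrac12\one_{A_t(\lambda)}\Big).
\]
Since $0\in T$, this function is bounded in absolute value by $\frac12\sum_tw_t\one_{A_t(\lambda)}$. Hence
\[
\EE D(\lambda)^2\le\frac\lambda4\sum_{s,t}w_sw_t\chi_{|s-t|}\le\frac\lambda4\Big(\frac cn+C\sum_{s\ne t}w_sw_t|s-t|^{-\delta}\Big).
\]
If $x$ and $x'$ lie in the intervals defining $w_s$ and $w_t$, $s\neq t$, then $(|s-t|/n')^{-\delta}\le2^\delta|x-x'|^{-\delta}$. By dominated convergence and \eqref{eq:riesz}, the last sum is $(V_\delta+o(1))n^{-\delta}$.

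(c) For a set $A$ of finite measure let $\mathcal E_A=e^{\mu(A)}\one\{\Pi(A)=0\}-1$. If $x=\mu(A\cap B)$, then $\EE\,\mathcal E_A\mathcal E_B=e^x-1$ and $\EE\,\mathcal E_A\widetilde\Pi(B)=-x$. Consequently,
\[
\EE\big[(\mathcal E_A+\widetilde\Pi(A))(\mathcal E_B+\widetilde\Pi(B))\big]=e^x-1-x\le x^2e^x .
\]
Write $e^{\lambda\theta_S}\widehat Q_S(\lambda)=1-D_S(\lambda)+R$. We split the lags at $|j|=(\log n)^{1/\delta}$, beyond which $\lambda\kappa_j\le c$. This yields
\[
\EE R^2\le\frac{c\lambda^2}n\sum_{|j|<n}\kappa_j^2e^{\lambda\kappa_j}
\le\frac{c\lambda^2}n\Big((\log n)^{1/\delta}e^{\lambda\theta_T}+n^{1-2\delta}+\log n\Big)=o(\lambda n^{-\delta}),
\]
because $\lambda\le\log n$ and $e^{\lambda\theta_T}\le n^{1-\delta}e^{-\sqrt{\log n}}$. By (a) and $D_S(0)=0$, we also have $\EE D_S(\lambda)^2\le c\lambda n^{-\delta}\to0$. Taking logarithms gives the claim.
\end{proof}

The variance of $D(\lambda)/\lambda$ thus has a bound proportional to $1/\lambda$, and the linearization is valid almost up to $\lambda=(1-\delta)\log n/\theta_T$. As $\theta_T$ is unknown, we estimate it first. Let $d_n=(\log n)^{-1/4}$, and let $\bar\theta$ be the smallest element of $d_n\NN$ that is at least $\widehat\theta_T(\lambda_n\wedge1)+2d_n$. Set
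\[
\widehat\chi^{\,*}_T=\widehat\chi_T\big(\Lambda_n(\bar\theta)\big).
\]
This estimator uses $\delta$, but not $C$ or $t_0$.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:U}. For every $M>0$,
\[
\limsup_{n\to\infty}\ \sup_{X\in\MM}\EE\Big[M\wedge\frac{(\widehat\chi_T^{\,*}-\chi_T)^2}{v_n(\theta_T)}\Big]\le1 .
\]
\end{thm}

\begin{proof}
By Proposition~\ref{prop:var} and \eqref{eq:U}, $\widehat\theta_T(\lambda_n\wedge1)-\theta_T=O_\PP(n^{-\rho})$. With probability tending to one, $\bar\theta$ is therefore one of the at most four points $\theta'$ of $d_n\NN\cap[\theta_T+d_n,\theta_T+4d_n]$. For each of them and large $n$, the level $\Lambda_n(\theta')$ satisfies the condition of Proposition~\ref{prop:var}(c). Its ratio to $\lambda^\circ=\Lambda_n(\theta_T)$ tends to one. Parts (a) and (c) now give
\[
\widehat\chi_T^{\,*}-\chi_T=D(\lambda^\circ)/\lambda^\circ+o_\PP\big((\lambda^\circ n^\delta)^{-1/2}\big).
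\]
The function $x\mapsto M\wedge x^2$ is bounded and Lipschitz, so the assertion follows from part (b).
\end{proof}

\section{Asymptotic Minimax Risk}\label{sec:minimax}

We now construct a one-parameter family in which Theorem~\ref{thm:upper} is nearly sharp. The parameter moves mass from shocks that affect one time point to shocks that affect $k$ consecutive ones. Long storms modulate the intensity of both kinds of shocks and so conceal the parameter. Producing power-law dependence from pulses with power-law lengths is a classical device; see, for example, \cite{CM}.

Fix an integer $k>t_N$ and $\eta\in(0,1/4)$. With $\rho$ from \eqref{eq:U}, put
\[
q=\lceil60/\rho\rceil,\qquad\beta=\delta(1-\rho/8).
\]
Let $\phi$ be the $(q+2)$-fold convolution of $\one_{[0,1]}$. This is a $C^q$ function supported in $[0,q+2]$. Write $\phi_{z,L}(x)=\phi((x-z)/L)$. By scaling, there is a constant $c_\phi>0$ such that the measure $\pi(\mathrm dz,\mathrm dL)=c_\phi L^{-2-\delta}\dd z\dd L$ on $\RR\times(0,\infty)$ satisfies
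\begin{equation}\label{eq:pi}
\int\phi_{z,L}(x)\phi_{z,L}(x')\dd\pi=|x-x'|^{-\delta},\qquad x\ne x' .
\end{equation}
Let $G$ be a $C^\infty$ distribution function with $G(1)=0$ and $G(1+\eta)=1$.

A \emph{storm} $s=(\gamma,z,L)$ has a level $\gamma>0$, a position $z$ and a length $L$. Its profile is
\[
\psi_s(t,y)=L^{-\beta}\phi_{z,L}(t)\,\gamma^{-1}G'(y/\gamma),\qquad t\in\ZZ,\ y>0 .
\]
Let $\Pi_+$ and $\Pi_-$ be independent Poisson processes of pairs $(s,\xi)$, $\xi\in[0,1]$, each with intensity $\nu(\mathrm ds)\dd\xi$, where
\[
\nu(\mathrm ds)=\tfrac32(1-\eta)C\,L^{2\beta}\one\{L\ge L_0\}\dd\gamma\,\pi(\mathrm dz,\mathrm dL).
\]
The constant $L_0\ge1$ is chosen below. For $|\varepsilon|\le\eta/2$ define
\begin{equation}\label{eq:H}
H_\pm(t,y)=\eta\pm\varepsilon+\sum_{(s,\xi)\in\Pi_\pm}\xi\,\psi_s(t,y).
\end{equation}
Put $S_-=\{0\}$ and $S_+=\{1-k,\dots,0\}$. Given the storms, the \emph{shocks} of types $+$ and $-$ form independent Poisson processes on $\ZZ\times(0,\infty)$ with densities $H_\pm/|S_\pm|$. A shock $(r,y)$ of type $\pm$ has level $y$ and covers the set $r+S_\pm$. Let $U_t$ be the smallest level of a shock covering $t$.

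Take a finite set $A\subset\ZZ$ and numbers $y_t>0$, $t\in A$. Write $y_r^\pm=\max\{y_t:t\in A\cap(r+S_\pm)\}$, where $\max\emptyset=0$. The Laplace functional of a Poisson process shows that $-\log\PP(U_t>y_t\text{ for all }t\in A)$ equals
\begin{equation}\label{eq:exponent}
\sum_\pm\bigg[\frac{\eta\pm\varepsilon}{|S_\pm|}\sum_ry_r^\pm
+\iint\Big(1-\exp\Big\{-\frac{\xi L^{-\beta}}{|S_\pm|}\sum_r\phi_{z,L}(r)G(y_r^\pm/\gamma)\Big\}\Big)\dd\xi\dd\nu\bigg].
\end{equation}
For $A=\{0\}$ and $y_0=1$ this is $2\eta+m$, where $m$ does not depend on $\varepsilon$ and $m\le c\int_{L_0}^\infty L^{\beta-\delta-1}\dd L$. Since $\beta<\delta$, we can choose $L_0$ such that $m\le\eta$.

Finally, let $Z$ be any stationary max-stable series with $\alpha$-Fr\'echet margins, independent of the storms and shocks. Put $\theta_*=\inf_{t\ge1}\theta_t(Z)$ and
\[
\widetilde Z_t=\frac{Z_t^{-\alpha}}{1-2\eta-m},\qquad X_t^\varepsilon=\big(\widetilde Z_t\wedge U_t\big)^{-1/\alpha}.
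\]
The family $(X^\varepsilon)$ does not depend on $n$.

\begin{prop}\label{prop:family}
For $|\varepsilon|\le\eta/2$, the series $X^\varepsilon$ is stationary and max-stable with $\alpha$-Fr\'echet margins. It has the following properties.
\begin{enumerate}[(a)]
\item $\chi_T(X^\varepsilon)=\chi_T(X^0)+(1-t_N/k)\,\varepsilon$.
\item $\chi_t(X^\varepsilon)\ge(1-3\eta)\chi_t(Z)$ for $t\ge1$, and $\chi_t(X^\varepsilon)$ does not depend on $\varepsilon$ for $t\ge k$.
\item $\liminf_{t\to\infty}t^\delta\chi_t(X^\varepsilon)\ge C(1-\eta)/(1+\eta)$. In particular, $X^\varepsilon$ is LRD.
\item If $\chi_t(Z)=0$ for $t\ge t_0$ and $3\eta^{1-\delta}k^\delta\le C$, then $X^\varepsilon\in\MM$.
\end{enumerate}
\end{prop}

\begin{proof}
Expression \eqref{eq:exponent} is shift invariant. It is also homogeneous of degree one in $(y_t)$, as one sees by rescaling $\gamma$. This proves the first assertion.

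Only the first term in the bracket of \eqref{eq:exponent} involves $\varepsilon$. By \eqref{eq:ie}, its contribution to $\chi_T$ is
\[
\sum_\pm\frac{\eta\pm\varepsilon}{|S_\pm|}\,\#\{r:T\subset r+S_\pm\}=(\eta+\varepsilon)(1-t_N/k),
\]
which gives (a).

Next, $\chi_t(X^\varepsilon)=(1-2\eta-m)\chi_t(Z)+\chi'_t$, where the contribution $\chi_t'$ of $U$ lies in $[0,2\eta+m]$. For $t\ge k$ no shock covers both $0$ and $t$. In this case \eqref{eq:exponent} gives
\[
\chi_t'=\sum_\pm\iint(1-e^{-x_0^\pm})(1-e^{-x_t^\pm})\dd\xi\dd\nu,\qquad
x_t^\pm=\frac{\xi L^{-\beta}G(1/\gamma)}{|S_\pm|}\sum_{r\in t-S_\pm}\phi_{z,L}(r).
\]
This proves (b). Note that $\int_0^1\xi^2\dd\xi=1/3$ and $(1+\eta)^{-1}\le\int_0^\infty G(1/\gamma)^2\dd\gamma\le1$. Part (c) follows from \eqref{eq:pi} and Fatou's lemma after substituting $(tz,tL)$ for $(z,L)$.

Using $1-e^{-x}\le x$ and \eqref{eq:pi}, we also get $\chi_t'\le(1-\eta)C(t-k+1)^{-\delta}$ for $t\geq k$. This is at most $Ct^{-\delta}$ if $t\ge k/\eta$. If $t<k/\eta$, then $\chi_t'\le3\eta\le C(\eta/k)^\delta\le Ct^{-\delta}$ under the assumption of (d).
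\end{proof}

Let $P_n^\varepsilon$ be the law of the sample \eqref{eq:data} for $X=X^\varepsilon$. We write $P\mathsf K$ for the image of a law $P$ under a Markov kernel $\mathsf K$, and $\TV(P,P')=\sup_A|P(A)-P'(A)|$. The next theorem says that the whole sample can be simulated from one Gaussian variable, with vanishing error and without knowing $\varepsilon$.

\begin{thm}\label{thm:gauss}
Assume \eqref{eq:U} and let $\sigma_n^2=(1-3\eta)^3v_n(\theta_*)$. There are Markov kernels $\mathsf K_n$ such that, for every $\tau>0$,
\[
\lim_{n\to\infty}\ \sup_{|\varepsilon|\le\tau\sigma_n}\TV\big(P_n^\varepsilon,\ \mathcal N(\varepsilon,\sigma_n^2)\mathsf K_n\big)=0 .
\]
\end{thm}

The proof is given in Appendix~\ref{app}. Theorems~\ref{thm:upper} and~\ref{thm:gauss} together yield the main result.

\begin{thm}\label{thm:main}
Assume \eqref{eq:U}. In the sense of Definition~\ref{def:risk}, the following holds.
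\begin{enumerate}[(a)]
\item For $T=\{0,h\}$, the asymptotic minimax risk over $\MM$ equals $v_n(2)$.
\item For $T=\{0,h\}$, $\theta\in(1,2)$ and $t_0>h/(\theta-1)$, the asymptotic minimax risk over $\{X\in\MM:\theta_h\le\theta\}$ equals $v_n(\theta)$.
\item For general $T$, the asymptotic minimax risk over $\MM$ is at least $v_n(2)$ and at most $v_n(|T|)$.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, since $v_n(\cdot)$ is nondecreasing and $\theta_T\le|T|$.

For the lower bounds, fix $k$ and take $\eta$ so small that $3\eta^{1-\delta}k^\delta\le C$. In (a) and (c), let $Z$ be i.i.d.\ and put $\theta=\theta_*=2$. In (b), let $r=\lfloor1/(\theta-1)\rfloor+1$, so that $1-1/r>2-\theta$ and $(r-1)h<t_0$. For small $\eta$ there is $p\in(0,1)$ with $(1-3\eta)p(1-1/r)=2-\theta$. Using independent unit Fr\'echet variables $\zeta_t,\zeta_t'$, define
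\[
Z_t^\alpha=\max\Big\{(1-p)\zeta_t',\ \frac pr\max_{0\le j<r}\zeta_{t-jh}\Big\}.
\]
Then $\chi_{jh}(Z)=p(1-j/r)$ for $1\le j<r$, and the coefficients at all other positive lags vanish. Hence $\theta_*=2-(2-\theta)/(1-3\eta)\le\theta$.

In each case, Proposition~\ref{prop:family} shows that all $X^\varepsilon$ belong to the class under consideration. Moreover, $\theta_*\to\theta$ as $\eta\to0$, and $v_n(\theta_*)\ge(\theta_*/\theta)v_n(\theta)$. Put
\[
\kappa=(1-t_N/k)^2(1-3\eta)^3\,\theta_*/\theta .
\]
By Proposition~\ref{prop:family}(a), an estimator of $\chi_T$ yields an estimator of $x=\varepsilon/\sigma_n$. Theorem~\ref{thm:gauss} therefore implies $\liminf_n\mathcal R_n(M)\ge\mathcal R^\tau$, where $\mathcal R_n$ is normalized by $v_n(\theta)$. Here $\mathcal R^\tau$ is the minimax risk of randomized estimators of $x\in[-\tau,\tau]$ from one $\mathcal N(x,1)$ observation, under the loss $M\wedge\kappa(\widehat x-x)^2$.

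Under the prior $\mathcal N(0,\tau)$, the posterior is Gaussian with variance $\tau/(1+\tau)$. By Anderson's lemma \cite[Lemma 8.5]{vdV}, its mean is a Bayes estimator. Thus, with $\mathcal G$ standard normal,
\[
\mathcal R^\tau\ge\EE\Big[M\wedge\frac{\kappa\tau}{1+\tau}\mathcal G^2\Big]-M\,\PP(|\mathcal G|>\sqrt\tau).
\]
Letting $\tau\to\infty$, $\eta\to0$ and $k\to\infty$, in this order, we obtain $\liminf_n\mathcal R_n(M)\ge\EE[M\wedge\mathcal G^2]$. The right-hand side tends to one as $M\to\infty$.
\end{proof}

\section{A Phase Transition in the Threshold}\label{sec:phase}

Theorem~\ref{thm:main} shows that the minimax risk decreases as the censoring level is lowered, until a critical level deep in the lower tail is reached. Inserting particular sequences into \eqref{eq:vn} gives the following statements.

\begin{cor}\label{cor}
Assume \eqref{eq:U} and consider the asymptotic minimax risk over $\MM$.
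\begin{enumerate}[(a)]
\item If $u_n\to\infty$, it equals $CV_\delta/\{4n^\delta p(u_n)\}$ for every $T$.
\item If $u_n=u>0$ is fixed, it equals $CV_\delta u^\alpha/(4n^\delta)$ for every $T$.
\item If $\PP(X_0\le u_n)=n^{-x}$ for some $x>0$ and $T=\{0,h\}$, it equals
\[
\frac{CV_\delta}{4\min\{x,(1-\delta)/2\}}\cdot\frac1{n^\delta\log n}.
\]
\end{enumerate}
\end{cor}

By part (a), the rate $\sqrt{n^\delta p(u_n)}$ conjectured in \cite{OR} is, under \eqref{eq:U}, the best that exceedances of $u_n$ allow uniformly over $\MM$. This remains so although their sizes are observed as well. By part (b), no fixed threshold is optimal, in contrast to the short memory case \cite{DE}. Censoring the smallest one percent of the data already multiplies the risk by a factor of order $\log n$. Part (c) locates the transition. One may censor the smallest $n^{(1+\delta)/2}$ observations, on average, and still attain \eqref{eq:full}, whereas any larger power of $n$ increases the risk.

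\begin{rem}
\begin{enumerate}[(a)]
\item These are minimax statements. They do not identify the limit law of the ratio estimator for an individual LRD series, which is the subject of the conjectures in \cite{OR}.
\item For $|T|\ge3$ and the full sample, Theorem~\ref{thm:main}(c) gives the order $1/(n^\delta\log n)$ but leaves the constant open within a factor $|T|/2$.
\item The ratio $\log\widehat Q_S(\lambda)/\log\widehat Q_{\{0\}}(\lambda)$ can be computed from the threshold alone, without knowing the margins. By Proposition~\ref{prop:var}, it estimates $\theta_S$ with error $O_\PP((\lambda n^\delta)^{-1/2})$ for deterministic levels as in part (c) of that proposition with $\lambda n^\delta\to\infty$. Exact max-stability, on the other hand, is essential, since it is what links the lower tail to $\chi_T$.
\end{enumerate}
\end{rem}

\appendix
\section{Proof of Theorem \ref{thm:gauss}}\label{app}

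We use three standard facts.
\begin{enumerate}[(F1)]
\item The total variation distance between Poisson processes with densities $p$ and $p'$ is at most $\|p-p'\|_1$, by coupling. It is also at most $\|\sqrt p-\sqrt{p'}\|_2$, because their Hellinger affinity is $\exp(-\frac12\|\sqrt p-\sqrt{p'}\|_2^2)$.
\item If $\mathbf m\in\RR^d$ and $|\mathbf m|^2\le I$, there is a kernel that maps $\mathcal N(\varepsilon,1/I)$ to $\mathcal N(\varepsilon\mathbf m,\mathrm{Id})$ for all $\varepsilon$. Indeed, send $x$ to $\mathcal N(x\mathbf m,\mathrm{Id}-\mathbf m\mathbf m^\top/I)$.
\item Consider a law on $\RR^d$ with finite third moment and a nonzero absolutely continuous component. Its $r$-fold convolution is within total variation distance $O(r^{-1/2})$ of the Gaussian law with the same mean and covariance; see \cite[Theorem 19.5]{BR} and \cite{BC}.
\end{enumerate}

Two lemmas are needed. The first represents a constant function by storm profiles at nearly minimal cost. This is where $V_\delta$ enters the lower bound.

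\begin{lemma}\label{lem:profile}
There are a compact rectangle $B\subset\RR\times(0,\infty)$ and a bounded measurable function $g$, vanishing outside $B$, such that
\[
\int g(z,L)\phi_{z,L}(x)\dd\pi=1\quad\text{for }x\in[0,1],\qquad\int g^2\dd\pi\le\frac{1+\eta}{V_\delta}.
\]
\end{lemma}

\begin{proof}
Write $K(x)=|x|^{-\delta}$ and $\mathcal Ag(x)=\int g\,\phi_{z,L}(x)\dd\pi$. Choose $\kappa>0$ with $(1+2\kappa)^\delta<1+\eta$, and put $V'=(1+2\kappa)^{-\delta}V_\delta$. Transport $\omega$ affinely to $[-\kappa,1+\kappa]$, convolve it with a smooth probability density supported in $[-\kappa,\kappa]$, and divide by $V'$. By \eqref{eq:riesz}, the resulting nonnegative function $w\in C_c^\infty(\RR)$ satisfies
\[
w*K=1\text{ on }[0,1],\qquad w*K\le1\text{ on }\RR,\qquad\int w=1/V' .
\]
For $R>1$ let $g_R(z,L)=\one\{1/R\le L\le R\}\int w(x)\phi_{z,L}(x)\dd x$. This function is bounded and has compact support. By \eqref{eq:pi},
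\[
\int g_R^2\dd\pi\le\int w\cdot(w*K)\le1/V'<(1+\eta)/V_\delta .
\]
Furthermore, $\mathcal Ag_R=w*K_R$, where $K_R(x-x')$ is the integral in \eqref{eq:pi} restricted to $1/R\le L\le R$. As $R\to\infty$, we have $K_R\to K$ in $L^1_{\mathrm{loc}}$. Fix $\zeta\in C_c^\infty((-1,2))$ with $\zeta=1$ on $[0,1]$. Then $r_R=\zeta\cdot(w*(K-K_R))$ and each of its derivatives tend to zero uniformly, and $r_R=1-\mathcal Ag_R$ on $[0,1]$.

It remains to remove this error exactly. For smooth $f$ vanishing on $(-\infty,-1]$, let $\mathcal D_Lf=\sum_{j\ge0}f'(\cdot-jL)$. The sum is locally finite, $\mathcal D_Lf$ again vanishes on $(-\infty,-1]$, and $\one_{[0,L]}*\mathcal D_Lf=f$ by telescoping. Since $L^{q+1}\phi(\cdot/L)$ is the $(q+2)$-fold convolution of $\one_{[0,L]}$, we get
\[
\int L^{q+1}(\mathcal D_L^{q+2}r_R)(z)\,\phi_{z,L}(x)\dd z=r_R(x).
\]
For $x\le1$ only $z\in[-1,1]$ contributes. Hence
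\[
\widetilde g_R(z,L)=c_\phi^{-1}L^{q+3+\delta}(\mathcal D_L^{q+2}r_R)(z)\,\one\{|z|\le1,\ 1\le L\le2\}
\]
satisfies $\mathcal A\widetilde g_R=r_R$ on $[0,1]$, and it tends to zero uniformly as $R\to\infty$. Take $g=g_R+\widetilde g_R$ with $R$ large.
\end{proof}

The second lemma shows that a Poisson sum of smooth functions conceals a shift almost as well as its Gaussian counterpart.

\begin{lemma}\label{lem:absorb}
Let $\BB$ be a separable Banach space and $s\mapsto\psi_s$ a continuous map from $[0,1]^3$ to $\BB$. Divide the cube into $b^3$ congruent subcubes. Suppose that on each of them $\psi$ is within distance $\Delta$ of a $\BB$-valued polynomial of degree less than $q$. Let $\Pi$ be a Poisson process on $[0,1]^3\times[0,1]$ with constant density $K\ge2b^3$, and let $0\neq f\in L^2([0,1]^3)$. Put
\[
F^\varepsilon=\sum_{(s,\xi)\in\Pi}\xi\psi_s+\varepsilon K\int f(s)\psi_s\dd s,\qquad I=\frac{3K\|f\|_2^2}{1-b^3/K}.
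\]
Then there is a kernel $\mathsf K$ such that, for all $\varepsilon\in\RR$ and all $1$-Lipschitz functions $\Phi:\BB\to[0,1]$,
\[
\Big|\EE\Phi(F^\varepsilon)-\int\Phi\dd\big(\mathcal N(\varepsilon,1/I)\mathsf K\big)\Big|\le\Delta K(1+|\varepsilon|\,\|f\|_2)+c_q\,b^{9/2}K^{-1/2},
\]
where $c_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Replace $\psi$ by its piecewise polynomial approximation in both terms of $F^\varepsilon$. The expected norm of the change is at most $\Delta K(1+|\varepsilon|\,\|f\|_2)$.

Let $\mathbf p=(p_1,\dots,p_d)$ be a basis of the polynomials of degree less than $q$ that is orthonormal in $L^2([0,1]^3)$. For a subcube $Q$, let $\mathbf p^Q$ be its composition with the affine map of $Q$ onto $[0,1]^3$. After the replacement, $F^\varepsilon$ is a fixed linear function of the independent vectors
\[
\sum_{(s,\xi)\in\Pi,\ s\in Q}\xi\,\mathbf p^Q(s)+\varepsilon\,\mathbf m_Q,\qquad\mathbf m_Q=K\int_Qf\,\mathbf p^Q\dd s .
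\]
Put $r=\lfloor K/b^3\rfloor$. Split $\Pi$ into a Poisson process of density $rb^3$ and an independent remainder. The kernel will simulate the remainder directly.

For each $Q$, the first process contributes a sum of $r$ independent compound Poisson vectors with rate one and jumps $\xi\mathbf p(s)$, where $(s,\xi)$ is uniform. Their common law depends only on $q$, has all moments, and has covariance $\frac13\mathrm{Id}$. It also has an absolutely continuous component. Indeed, $\det(p_i(s_j))_{i,j\le d}$ is a nonzero polynomial, so it is almost surely nonzero. Given $s_1,\dots,s_d$, the vector $\sum_{j\le d}\xi_j\mathbf p(s_j)$ then has a density.

By (F3), all $b^3$ sums may be replaced by independent Gaussian vectors with the same mean and covariance $\frac r3\mathrm{Id}$. The cost in total variation is at most $c\,b^3r^{-1/2}\le c_qb^{9/2}K^{-1/2}$. The components of $b^{3/2}\mathbf p^Q$ are orthonormal on $Q$, so Bessel's inequality gives
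\[
\frac3r\sum_Q|\mathbf m_Q|^2\le\frac{3K^2\|f\|_2^2}{rb^3}\le I .
\]
By (F2), the shifted Gaussian vectors can be generated from $\mathcal N(\varepsilon,1/I)$.
\end{proof}

We now prove Theorem~\ref{thm:gauss}. Constants may depend on $\tau$ and on the fixed ingredients of the construction, but not on $n$, $j$ or $\varepsilon$. We take $n$ large throughout. Put
\[
\vartheta=(1-3\eta)\theta_*,\qquad\lambda=\Lambda_n(\vartheta),\qquad\gamma_j=2^{-j}\lambda .
\]
Then $\Lambda_n(\theta_*)\le\lambda\le\Lambda_n(\theta_*)/(1-3\eta)$ and $\lambda n^\delta\ge n^{2\rho}$. For $|\varepsilon|\le\tau\sigma_n$ we have
\begin{equation}\label{eq:eps}
\varepsilon^2\le\frac c{\lambda n^\delta}\longrightarrow0 .
\end{equation}
Let $J$ be the smallest integer with $\gamma_J\le1/n$. Then $1\le J\le c\log n$ and $\gamma_J>1/(2n)$. Only shocks at times $1,\dots,n+k$ can affect the sample, so we restrict attention to these times.

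\medskip\noindent\textbf{Step 1: restricting the perturbation to a range of levels.}
Let $a=\int G'(x)x^{-1}\dd x$, which lies in $[(1+\eta)^{-1},1]$, and define
\[
e_n(y)=\frac1a\int_{\gamma_J}^\lambda\gamma^{-1}G'(y/\gamma)\dd\gamma .
\]
Then $0\le e_n\le1$, and $e_n=1$ on $[2\gamma_J,\lambda]$. We claim that replacing $\varepsilon$ by $\varepsilon e_n(y)$ in \eqref{eq:H} changes $P_n^\varepsilon$ by $o(1)$ in total variation.

The replacement concerns only the \emph{background} shocks, those generated by the term $\eta\pm\varepsilon$. They are independent of all other shocks, and independent across disjoint ranges of levels. At levels below $2\gamma_J$, their densities change by at most $4|\varepsilon|(n+k)\gamma_J\to0$ in $L^1$, and (F1) applies. Levels above $\lambda$ do not affect the censored sample if $\lambda=\lambda_n$.

It remains to treat levels $y>\lambda$ when $\lambda=(1-\delta)\log n/\vartheta$. Condition on $Z$ and let $E_y=\{1\le t\le n:\widetilde Z_t>y\}$. A background shock $(r,y)$ of type $\pm$ affects the sample only through the pair $(y,A)$, where $A=(r+S_\pm)\cap E_y$, and only if $A\ne\emptyset$. These pairs form a Poisson process with density
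\[
\eta(p_++p_-)+\varepsilon(p_+-p_-),\qquad p_\pm(y,A)=\frac{\#\{r:(r+S_\pm)\cap E_y=A\}}{|S_\pm|}.
\]
After the replacement, $\varepsilon$ becomes $\varepsilon e_n(y)$ in this formula.

For every $t\in E_y$ we have $\sum_{A\ni t}p_\pm(y,A)=1$. Call $t\in E_y$ isolated if no other point of $E_y$ is at distance less than $k$. For isolated $t$, the whole of each sum comes from $A=\{t\}$, so $p_+(y,A)=p_-(y,A)$ for all $A\ni t$. If $\mathcal C(y)$ is the number of non-isolated points of $E_y$, it follows that
\[
\sum_{A\ne\emptyset}|p_+(y,A)-p_-(y,A)|\le2\,\mathcal C(y).
\]
Since $|\varepsilon|\le\eta/2$, the squared difference of the square roots of the two densities is at most
\[
\frac{\varepsilon^2(p_+-p_-)^2}{(\eta/2)(p_++p_-)}\le\frac{2\varepsilon^2}\eta|p_+-p_-| .
\]
For $t\ne t'$ we have $\PP(\widetilde Z_t>y,\widetilde Z_{t'}>y)\le e^{-\vartheta y}$, and hence $\EE\,\mathcal C(y)\le2kne^{-\vartheta y}$. By (F1) and Jensen's inequality, the square of the total variation error from levels above $\lambda$ is at most
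\[
\frac{4\varepsilon^2}\eta\int_\lambda^\infty2kne^{-\vartheta y}\dd y=\frac{8k}{\eta\vartheta}\,\varepsilon^2n^\delta\le\frac c{\log n},
\]
where we used \eqref{eq:eps}. This proves the claim.

\medskip\noindent\textbf{Step 2: representing the perturbation by storms.}
Take $g$ and $B$ from Lemma~\ref{lem:profile}. For $1\le j\le J$ define $\ell_j$, the block $B_j$ and a function $f_j$ on $B_j$ by
\[
\ell_j^\delta=\max\Big\{(n+k)^\delta,\frac{n^\rho}{\gamma_j}\Big\},\qquad
B_j=(\gamma_j,2\gamma_j]\times\ell_jB,\qquad
f_j(s)=\frac{2\,\ell_j^\delta L^{-\beta}g(z/\ell_j,L/\ell_j)}{3(1-\eta)Ca}.
\]
The second term in the maximum ensures that each block contains polynomially many storms. The blocks are disjoint, and $L\ge L_0$ on each of them.

The measure $\pi$ satisfies $\pi(\ell\,\cdot)=\ell^{-\delta}\pi(\cdot)$, and $t/\ell_j\in[0,1]$ for $1\le t\le n+k$. Lemma~\ref{lem:profile} therefore gives
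\begin{equation}\label{eq:repr}
\sum_{j=1}^J\int_{B_j}f_j(s)\psi_s(t,y)\dd\nu=\sum_{j=1}^J\frac1a\int_{\gamma_j}^{2\gamma_j}\gamma^{-1}G'(y/\gamma)\dd\gamma=e_n(y)
\end{equation}
and
\begin{equation}\label{eq:cost}
3\int_{B_j}f_j^2\dd\nu=\frac{2\gamma_j\ell_j^\delta}{(1-\eta)Ca^2}\int g^2\dd\pi\le\frac{2(1+\eta)^3}{(1-\eta)CV_\delta}\,\gamma_j\ell_j^\delta .
\end{equation}
Since $\lambda n^\delta\ge n^{2\rho}$, we also have
\begin{equation}\label{eq:sum}
\sum_{j=1}^J\gamma_j\ell_j^\delta\le\lambda(n+k)^\delta+Jn^\rho=(1+o(1))\lambda n^\delta .
\end{equation}
The mass $K_j=\nu(B_j)$ is a constant multiple of $\gamma_j\ell_j^{2\beta-\delta}=\gamma_j\ell_j^\delta\,(\ell_j^\delta)^{-\rho/4}$. As $n^\rho\le\gamma_j\ell_j^\delta\le n$ and $1\le\ell_j^\delta\le n^2$, this yields
\begin{equation}\label{eq:K}
c^{-1}n^{\rho/2}\le K_j\le cn .
\end{equation}

By \eqref{eq:repr}, the functions \eqref{eq:H}, modified as in Step 1, equal $H_\pm^0+\sum_jF_{\pm,j}^\varepsilon$. Here $H_\pm^0$ is $\eta$ plus the contribution of the storms outside all blocks, and
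\[
F_{\pm,j}^\varepsilon=\sum_{(s,\xi)\in\Pi_\pm,\ s\in B_j}\xi\psi_s\ \pm\ \varepsilon\int_{B_j}f_j(s)\psi_s\dd\nu .
\]
These $2J$ variables take values in $\BB=L^1(\{1,\dots,n+k\}\times(0,\infty))$. They are independent of each other and of $(Z,H_+^0,H_-^0)$, whose law does not depend on $\varepsilon$.

\medskip\noindent\textbf{Step 3: Gaussian replacement.}
On the closure of $B_j$, use the coordinates $(\gamma/\gamma_j,z/\ell_j,L/\ell_j)\in[1,2]\times B$. In these coordinates $\nu/K_j$ is a product measure with smooth positive densities that do not depend on $n$ or $j$. Applying the three distribution functions turns it into Lebesgue measure on $[0,1]^3$.

In the new coordinates, all partial derivatives of $s\mapsto\psi_s(t,y)$ of order at most $q$ are bounded by $c\gamma_j^{-1}\one\{\gamma_j\le y\le4\gamma_j\}$. This holds because $\phi\in C^q$, $\ell_j^{-\beta}\le1$ and $t/\ell_j\in[0,1]$. Take $b=\lceil n^{\rho/20}\rceil$. By Taylor's theorem, the hypothesis of Lemma~\ref{lem:absorb} holds with
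\[
\Delta=cnb^{-q}\le cn^{-2}.
\]
By \eqref{eq:K}, $b^3/K_j\to0$ uniformly in $j$, and $b^{9/2}K_j^{-1/2}\le cn^{-\rho/40}$. By \eqref{eq:eps}, \eqref{eq:cost} and \eqref{eq:sum}, $\varepsilon^2K_j\|f_j\|_2^2=\varepsilon^2\int_{B_j}f_j^2\dd\nu\le c$. Applied with $f=\pm f_j$, Lemma~\ref{lem:absorb} thus approximates the law of $F_{\pm,j}^\varepsilon$ by $\mathcal N(\varepsilon,1/I_j)\mathsf K_{\pm,j}$ with error at most $cn^{-\rho/40}$. Here
\[
I_j=(3+o(1))\int_{B_j}f_j^2\dd\nu\qquad\text{uniformly in }j .
\]

Given arbitrary elements $F_{\pm,j}\in\BB$, generate a sample as follows. Draw $(Z,H_+^0,H_-^0)$, draw shocks with densities $\max\{H_\pm^0+\sum_jF_{\pm,j},0\}/|S_\pm|$, and form the sample \eqref{eq:data} as before. This procedure does not involve $\varepsilon$. By (F1), the probability of any event for the sample is a $[0,1]$-valued function that is $1$-Lipschitz in each $F_{\pm,j}$. We may therefore replace the $2J$ independent variables $F^\varepsilon_{\pm,j}$ by their approximations one at a time. The law of the sample changes by at most $cJn^{-\rho/40}\to0$ in total variation.

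The sample is now generated, without further use of $\varepsilon$, from $2J$ independent Gaussian variables with mean $\varepsilon$. By \eqref{eq:cost} and \eqref{eq:sum}, the sum of their inverse variances satisfies
\[
2\sum_{j=1}^JI_j\le(1+o(1))\frac{(1+\eta)^3}{1-\eta}\cdot\frac{4\lambda n^\delta}{CV_\delta}
\le\frac{(1+o(1))(1+\eta)^3}{(1-\eta)(1-3\eta)\,v_n(\theta_*)}\le\frac1{\sigma_n^2}
\]
for large $n$. The last inequality uses $(1+\eta)^3\le(1-3\eta)^{-1}$ and $1-\eta>1-3\eta$. By (F2), all these variables can be generated from a single $\mathcal N(\varepsilon,\sigma_n^2)$ observation. Composing the kernels gives $\mathsf K_n$, which depends on neither $\varepsilon$ nor $\tau$. \qed

\end{document}
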